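# Sharp Convergence Rates for Multiplicative Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative reweighting (MR) alternates gradient descent on a weighted loss with multiplicative updates of the example weights. Bar, Koren and Giryes bounded its mean squared gradient by $O(1/T)$, so at most $O(\epsilon^{-2})$ iterations have gradient norm above $\epsilon$. We lower this exponent for the unmodified algorithm in two settings. Without a weight cap, and under a curvature condition that covers strongly convex losses and some nonconvex ones, the count is $O(\epsilon^{-3/2})$. This bound is independent of the dimension and the sample size, and its exponent is optimal. For nonconvex losses of smoothness order $k>d$ on a bounded region of $\mathbb R^d$, with any cap, the count is $O(\epsilon^{-1-d/k})$. This bound also controls the motion of the weights, and it is optimal in that stronger form.

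## 1 Introduction

Mislabeled examples tend to have large losses for much of training. The MR method of Bar, Koren and Giryes [1] exploits this by treating each example as an expert and discounting it exponentially in its cumulative loss.

Their main convergence result [1, Theorem 4.2] concerns the weighted gradient $g_t$. For $\beta$-smooth losses it gives $\frac1T\sum_{t\le T}\|g_t\|^2\le 2\beta\Delta/T$, where $\Delta$ is the initial suboptimality. Its first term alone prevents this average from decaying faster. We therefore study the guarantees it implies, starting with the number of iterations that have a large gradient.

| Setting | $\#\{t:\lVert g_t\rVert\ge\epsilon\}$ | $\frac1T\sum_{t\le T}\lVert g_t\rVert$ | $\min_{t\le T}\lVert g_t\rVert^2$ |
|---|---|---|---|
| Smooth losses [1] | $O(\epsilon^{-2})$ | $O(T^{-1/2})$ | $O(T^{-1})$ |
| Curvature, no cap (Theorem 4.2) | $O(\epsilon^{-3/2})$ | $O(T^{-2/3})$ | $O(T^{-4/3})$ |
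| Order $k>d$, bounded iterates (Theorem 4.6) | $O(\epsilon^{-1-d/k})$ | $O(T^{-k/(k+d)})$ | $O(T^{-2k/(k+d)})$ |

Theorems 4.4 and 4.7 give the corresponding lower bounds.

Some additional hypothesis is unavoidable. Let every loss be $\ln(1+e^{-\epsilon\theta})$, with $\theta_0=0$ and step size one. Then $|g_t|\ge\epsilon/4$ for at least $\epsilon^{-2}$ iterations. This loss is convex and has bounded derivatives of every order, but it is nearly flat and the iterates travel far. Our results show that excluding either feature gives a polynomial gain, with no cap required to be active in the first case and any cap allowed in the second.

## 2 Related Work

**Multiplicative weights in nonconvex problems.** The weight update of MR is follow-the-regularized-leader (FTRL) with entropy, which extends the rule of [2]. Telescoping the objective gives the exponent $2$ both in [1] and for mirror descent in potential games [3]. Anagnostides et al. show that FTRL can need exponential time to reach approximate KKT points [4]. They also show that continuous-time Euclidean FTRL may never reach them on smooth objectives, although it converges for analytic objectives on polytopes [5]. Like [1], we bound the weighted gradient rather than the KKT gap. We know of no earlier uniform exponent below $2$ for MR.

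**Beyond the telescoping bound.** Gratton, Sim and Toint [6] refine $O(\epsilon^{-2})$ to $o(\epsilon^{-2})$ for each fixed objective. For definable objectives, Łojasiewicz arguments give finite length for bounded runs of gradient descent [7] and of Bregman methods [8], with constants that depend on the objective. Our bounds are uniform over classes of losses and do not assume definability.

**Near-critical values.** Our second bound uses Yomdin's quantitative Sard theorem and his method of local polynomial approximation [9, 10]. Related geometry bounds the length of gradient curves in [11]. Barbet et al. [12] proved a qualitative Sard theorem in which affine variables require no extra smoothness, and Lemma 4.5 is a quantitative counterpart. The matching lower bound adapts Whitney's example [13]. Prescribing a trajectory through a function built around a curve is also the approach of [5].

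## 3 Training with Multiplicative Reweighting

Let $\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$ be bounded below and $\beta$-smooth, meaning that their gradients are $\beta$-Lipschitz. Fix $1<\mu\le N$ and put
$$u=\mu/N,\qquad \mathcal P=\Big\{p\in[0,u]^N:\sum_ip_i=1\Big\},\qquad F(\theta,p)=\sum_ip_i\ell_i(\theta).$$
The choice $\mu=N$ removes the cap and is the default in the experiments of [1].

**MR with gradient descent** [1, Algorithm 2]. Take step sizes $0<\alpha\le1/\beta$ and $\eta>0$. Start from $\theta_0$, $w_{0,i}=1$ and uniform $p_0$. For $t\ge0$:

1. Set $g_t=\nabla_\theta F(\theta_t,p_t)$ and $\theta_{t+1}=\theta_t-\alpha g_t$.
2. Set $w_{t+1,i}=w_{t,i}\exp(-\eta\ell_i(\theta_{t+1}))$.
3. Let $p_{t+1}$ be the KL-projection of $w_{t+1}$ onto $\mathcal P$.

The projection of $w$ has entries $\min\{u,w_ie^{-\nu}\}$, where $\nu$ is the unique number that makes them sum to one.

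Write $F_t=F(\theta_t,p_t)$ and $\Delta=F_0-\inf_{\theta,\,p\in\mathcal P}F$. For $t\ge1$ define
$$F_t^+=F(\theta_t,p_{t-1}),\qquad E_t=F_t^+-F_t,\qquad \rho_t=\big(\|g_t\|^2+E_t/\eta\big)^{1/2}.$$
Thus $E_t$ is the decrease due to reweighting. By Lemma 4.1 below, the residual $\rho_t$ dominates both $\|g_t\|$ and $\|p_t-p_{t-1}\|_1/\eta$.

## 4 Theoretical Analysis

We first refine the descent lemma and then treat the two settings. Proofs are in Appendix A.

Our upper bounds are stated as counts. If for every $\epsilon>0$ at most $A\epsilon^{-b}$ terms of a nonnegative sequence reach $\epsilon$, then its $j$th largest term is at most $(A/j)^{1/b}$. For $b>1$, the mean of any $T$ terms is therefore at most $\frac b{b-1}(A/T)^{1/b}$. This gives the last two columns of the table.

### 4.1 Descent

For $q\in\mathcal P$ with positive entries, the set $I=\{i:q_i<u\}$ is nonempty. Put
$$\bar\ell=\frac{\sum_{i\in I}q_i\ell_i(\theta)}{\sum_{i\in I}q_i},\qquad V(\theta,q)=\sum_{i\in I}q_i(\ell_i(\theta)-\bar\ell)^2.$$

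**Lemma 4.1 (descent).** We have $F_{t+1}^+\le F_t-\frac\alpha2\|g_t\|^2$ and $\|p_t-p_{t-1}\|_1^2\le\eta E_t$. Consequently,
$$\frac\alpha2\sum_{t\ge0}\|g_t\|^2+\sum_{t\ge1}E_t\le\Delta.\tag{1}$$
For each $t\ge1$ there is also a positive $q\in\mathcal P$ with
$$V(\theta_t,q)\le E_t/\eta,\qquad \|q-p_t\|_1\le\sqrt{\eta E_t},\qquad F_t\le F(\theta_t,q)\le F_t^+.$$

The argument of [1] uses only $E_t\ge0$. Both improvements depend on the size of $E_t$.

### 4.2 Dimension-Free Convergence

Fix $\kappa\in(0,1]$. Call iteration $t\ge1$ *contracting* if
$$\|\nabla_\theta F(\theta_t,p_{t-1})\|\le(1-\kappa)\|g_{t-1}\|.$$
This says that the gradient step shrinks the gradient before the weights change. Let $X$ be the number of iterations that are not contracting.

**Theorem 4.2 (dimension-free rate).** Let $\mu=N$, and suppose that $\|\nabla\ell_i(\theta_t)\|\le G$ for all $i,t$. Put $H=\max\{1,G\sqrt{\alpha\eta}\}$ and $\epsilon_0=\kappa^{3/2}/(H\sqrt{\alpha\eta})$. There is an absolute constant $C$ such that, for $0<\epsilon\le\epsilon_0$,
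$$\#\{t\ge1:\|g_t\|\ge\epsilon\}\le\frac{C\Delta}{\alpha\kappa\sqrt{\epsilon_0}}\,\epsilon^{-3/2}+C(X+1)\sqrt{\epsilon_0/\epsilon}.$$

Together with (1) for $\epsilon>\epsilon_0$, this gives $\frac1T\sum_{t\le T}\|g_t\|=O(T^{-2/3})$ whenever $X$ is finite. The next lemma bounds $X$ without reference to $d$ or $N$.

**Lemma 4.3 (sufficient conditions).** Let $0<\lambda\le\beta$.

(a) If each $F(\cdot,p_t)$ is $\lambda$-strongly convex, then $X=0$ for $\kappa=\alpha\lambda$.

(b) Suppose that each $f=F(\cdot,p_t)$ attains its minimum, has an $L_2$-Lipschitz Hessian, and satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2\lambda(f-\min f)$. Then $X\le C\Delta L_2^2/(\alpha^3\lambda^6)$ for $\kappa=\alpha\lambda/2$.

Part (a) covers linear and logistic regression with weight decay. Part (b) needs no convexity.

The idea behind Theorem 4.2 is that reweighting can restore a contracted gradient only by increasing the spread of the losses. Spread in turn consumes the objective, as in Fisher's fundamental theorem of selection [14]. We measure spread by a relative entropy with a Huber-type truncation [15], which controls the examples whose weights are collapsing.

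**Theorem 4.4 (lower bound).** Fix $\eta>0$ and $\alpha=1$. For every large $T$ there are quadratic losses with identity Hessian, $G\le2$ and $\Delta\le2$, on which uncapped MR satisfies
$$\frac1T\sum_{t=1}^T\|g_t\|\ge c_\eta T^{-2/3}.$$
Here $c_\eta>0$ depends only on $\eta$, while $d$ and $N$ depend on $T$.

Hence no dimension-free and sample-size-free count can have an exponent below $3/2$. Gradient descent with fixed weights solves these instances in one step, so the slow rate is caused entirely by reweighting.

### 4.3 Convergence for General Nonconvex Losses

We now allow any cap and assume no curvature. Let $Q=[-R,R]^d$ and let $k\ge2$ be an integer. Assume that on $Q$ each $\ell_i$ is $C^{k-1}$, has $M$-Lipschitz partial derivatives of order $k-1$, and satisfies $\|\nabla\ell_i\|\le G$. Put
$$K=N^{d+1}\sum_{0\le j<N/\mu}\binom Nj,$$
so that $K=N^{d+1}$ without a cap.

**Lemma 4.5 (near-critical values).** For $\delta>0$, let $Z_\delta$ be the set of values $F(\theta,q)$ with $\theta\in Q$, $q\in\mathcal P$ positive, $\|\nabla_\theta F(\theta,q)\|\le\delta$ and $V(\theta,q)\le\delta^2$. Then $Z_\delta$ is covered by at most
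$$n(\delta)=C_{d,k}K(1+R)^d\big(1+(M/\delta)^{d/k}\big)$$
intervals of length $\delta$.

The objective has $d+N-1$ variables, yet the exponent involves only $d$. MR can be slow only while its value crosses these intervals, which leads to the following bound.

**Theorem 4.6 (nonconvex rate).** Let $c_0=\min\{\eta,\alpha/2\}$. For every $\epsilon>0$,
$$\#\{t\ge1:\theta_t\in Q,\ \rho_t\ge\epsilon\}\le C_{d,k}K(1+R)^d\Big(\frac{1+\eta G}{c_0}+\sqrt{\frac\Delta{c_0}}\Big)\frac{1+(M/\epsilon)^{d/k}}{\epsilon}.$$

Since $\rho_t\le\sqrt{\Delta/c_0}$, a run that stays in $Q$ has $\frac1T\sum_{t\le T}\rho_t=O(T^{-k/(k+d)})$. This improves on [1] whenever $k>d$. For $C^\infty$ losses it gives $\min_{t\le T}\|g_t\|^2=O(T^{-2+\gamma})$ for every $\gamma>0$.

Coercive losses give bounded iterates, because $\min_i\ell_i(\theta_t)\le F_0$. The proof uses $\beta$-smoothness only on the segments between iterates. It therefore covers networks with smooth activations, a smooth nonnegative loss and weight decay, once $\alpha$ is small enough.

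**Theorem 4.7 (lower bound).** Fix $d\ge1$, $k\ge2$, $N\ge3$, $1<\mu\le N$, $0<\alpha\le1$ and $\eta>0$. There is $c>0$ with the following property. For every small $\epsilon$, there are losses with values in $[0,1]$ and $\beta=G=M=1$, and a starting point, such that $\theta_t\in[-1,1]^d$ and $\rho_t\ge\epsilon$ for all
$$1\le t\le\begin{cases}c\,\epsilon^{-1-d/k},&k>d,\\ c\,\epsilon^{-2}/\ln^k(1/\epsilon),&k\le d.\end{cases}$$

Thus both the exponent and the threshold $k>d$ are optimal for the residual $\rho_t$.

## 5 Conclusion

The exponent $2$ in the convergence guarantee for MR drops to $3/2$ under curvature, and to $1+d/k$ for smooth losses with bounded iterates. The first result does not cover an active cap, and we do not know whether it extends. The second has constants that grow quickly with $d$ and $N/\mu$. Its optimality is proved for the joint residual, and the best exponent for the gradient alone remains open in that setting.

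## Appendix A. Proofs

### A.1 Relevant Results

We write $y_+=\max\{y,0\}$ and use four known facts.

**(Y)** [9; 10, Chapter 1]. Let $P$ be a polynomial of degree at most $D$ on $\mathbb R^n$. The values it takes at points of a ball of radius $\varrho$ where $\|\nabla P\|\le\gamma$ are covered by $C(n,D)$ intervals of length $\gamma\varrho$. The constant does not depend on the coefficients.

**(W)** [16, Chapter VI, Theorem 4]. Assign a polynomial $T_y$ of degree below $k$ to each point $y$ of a closed subset of $\mathbb R^d$. Suppose that, for all $|b|<k$ and all $y,y'$ in the set,
$$|\partial^bT_y(y)|\le A,\qquad|\partial^b(T_y-T_{y'})(y)|\le A\|y-y'\|^{k-|b|}.$$
Then some function on $\mathbb R^d$ has these Taylor polynomials, and its partial derivatives of order below $k$ are bounded by $C_{d,k}A$ and are $C_{d,k}A$-Lipschitz.

**(H)** [17]. The grid $\{0,\dots,2^m-1\}^d$ has a Hamiltonian path, the Hilbert ordering, that visits every dyadic subcube in one consecutive stretch.

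**(P)** [18, Theorem 2 and its proof]. If a $\beta$-smooth $f$ attains its minimum and satisfies the Polyak–Łojasiewicz inequality with constant $\lambda$, then each $\theta$ is within $\|\nabla f(\theta)\|/\lambda$ of a minimizer.

### A.2 Proof of Lemma 4.1

The first inequality is the usual descent bound for $F(\cdot,p_t)$.

For $s\in[0,\eta]$, let $q(s)$ be the projection of $(w_{t-1,i}e^{-s\ell_i(\theta_t)})_i$. Then $q(0)=p_{t-1}$ and $q(\eta)=p_t$. By monotonicity, $\nu$ is $1$-Lipschitz in the log-weights for the maximum norm. So $\nu(s)$ and $q(s)$ are Lipschitz.

Consider a point where both are differentiable. A capped coordinate is at its maximum and has $q_i'=0$. Every other coordinate has $q_i'=-q_i(\ell_i+\nu')$. The identity $\sum_iq_i'=0$ forces $\nu'=-\bar\ell$. Hence, using Cauchy–Schwarz for the second relation,
$$\frac d{ds}F(\theta_t,q(s))=-V(\theta_t,q(s)),\qquad\|q'(s)\|_1\le\sqrt{V(\theta_t,q(s))}.$$
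It follows that $E_t=\int_0^\eta V\,ds$ and that the path has $\ell_1$-length at most $\sqrt{\eta E_t}$. Take $q=q(s)$ at a point where $V$ is at most its mean. Telescoping gives (1). ∎

### A.3 Proof of Theorem 4.2

Put $a_t=\sqrt{\alpha\eta}\,\|g_t\|$ and $x_{t,i}=\ln(p_{t-1,i}/p_{t,i})$. Without a cap, $x_{t,i}=\eta(\ell_i(\theta_t)-m_t)$ for a scalar $m_t$. Hence
$$J_t:=\eta E_t=\sum_i(p_{t-1,i}-p_{t,i})x_{t,i}=\sum_ip_{t,i}\,x_{t,i}(e^{x_{t,i}}-1),$$
and every summand is nonnegative. Set $D_t=a_{t-1}^2+a_t^2+J_t+J_{t+1}$. By (1),
$$\sum_{t\ge1}J_t\le\eta\Delta,\qquad\sum_{t\ge1}D_t\le4\eta\Delta.\tag{2}$$

**Step 1: consecutive log-ratios.** Smoothness and $\alpha\beta\le1$ give
$$\big|\ell_i(\theta_{t+1})-\ell_i(\theta_t)+\alpha\langle\nabla\ell_i(\theta_t),g_t\rangle\big|\le\tfrac\alpha2\|g_t\|^2.\tag{3}$$
As $\|g_t\|\le G$, we get $\eta|\ell_i(\theta_{t+1})-\ell_i(\theta_t)|\le\frac32Ha_t$.

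Nonnegativity of relative entropy gives $\langle p_t,x_t\rangle\le0\le\langle p_{t-1},x_t\rangle$, that is, $F_t\le m_t\le F_t^+$. Therefore $\eta|m_t-m_{t+1}|\le J_t+J_{t+1}+\frac32Ha_t$, and
$$\|x_{t+1}-x_t\|_\infty\le3Ha_t+J_t+J_{t+1}.\tag{4}$$

Let $I_t=\langle p_{t-1}-p_t,x_{t+1}-x_t\rangle$. The scalars $m_t,m_{t+1}$ cancel from this product. By (3) and $\|p_t-p_{t-1}\|_1\le\sqrt{J_t}$,
$$I_t\ge\alpha\eta\langle g_t-\nabla_\theta F(\theta_t,p_{t-1}),g_t\rangle-\tfrac12\sqrt{J_t}\,a_t^2.$$
If $t$ is contracting, the first term is at least $a_t^2-(1-\kappa)a_{t-1}a_t$. In that case
$$I_t\ge\tfrac12(a_t^2-a_{t-1}^2)+\tfrac\kappa2a_{t-1}^2+\tfrac12(\kappa-\sqrt{J_t})a_t^2.\tag{5}$$

**Step 2: a truncated entropy.** Let $\delta=\frac\kappa3\sqrt{\epsilon/\epsilon_0}$, and define
$$\phi(x)=\int_0^x\min\{e^s-1,\delta\}\,ds,\qquad\Phi_t=\sum_ip_{t,i}\phi(x_{t,i}).$$
The function $\phi$ is convex and $0\le\phi(x)\le x(e^x-1)$, so $0\le\Phi_t\le J_t$. Also $\phi(x)\le\delta x$ for $x\ge0$. Discarding the nonpositive terms, which are those with $x_{t+1,i}\le0$, gives
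$$\sum_i(p_{t,i}-p_{t+1,i})\phi(x_{t+1,i})\le\delta J_{t+1}.$$

Next,
$$0\le e^x-1-\phi'(x)=(e^x-1-\delta)_+\le3\phi(x)/\delta+x(e^x-1).$$
To check the last inequality, put $x^*=\ln(1+\delta)$. Its left side vanishes for $x\le x^*$. On $[x^*,1]$ it is at most $e(x-x^*)\le3\phi(x)/\delta$. For $x\ge1$ it is at most $x(e^x-1)$.

Convexity and $p_{t,i}(e^{x_{t,i}}-1)=p_{t-1,i}-p_{t,i}$ now yield
$$\begin{aligned}\Phi_{t+1}-\Phi_t&\ge\sum_ip_{t,i}\phi'(x_{t,i})(x_{t+1,i}-x_{t,i})-\delta J_{t+1}\\&\ge I_t-\|x_{t+1}-x_t\|_\infty(3\Phi_t/\delta+J_t)-\delta J_{t+1}.\end{aligned}\tag{6}$$

**Step 3: a potential.** Set
$$U_t=\Phi_t-\tfrac12a_{t-1}^2,\qquad\sigma=\frac{\kappa\delta}{30H},\qquad A=\frac{324H^2}{\kappa\delta^2},\qquad\tau=\frac\delta A.$$
Then $A\sigma^2=0.36\kappa$ and $\tau/\sigma^2\le3\delta/\kappa\le1$.

Call $t$ *regular* if it is contracting and $D_t\le\sigma^2$. For such $t$ we have $\sqrt{J_t}\le\kappa/2$. Also $3H\sigma+\sigma^2+3\sigma^2/\delta\le\delta$. So (4)–(6) give
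$$U_{t+1}-U_t\ge\tfrac\kappa2a_{t-1}^2+\tfrac\kappa4a_t^2-9Ha_t\Phi_t/\delta-\delta(J_t+J_{t+1}).$$
By Young's inequality and $\Phi_t^2\le2(U_t)_+^2+\frac12a_{t-1}^4$,
$$9Ha_t\Phi_t/\delta\le\tfrac\kappa8a_t^2+\tfrac A2\Phi_t^2\le\tfrac\kappa8a_t^2+A(U_t)_+^2+0.09\kappa a_{t-1}^2.$$
Thus every regular $t$ satisfies
$$U_{t+1}\ge U_t-A(U_t)_+^2+\tfrac\kappa8a_t^2-\delta(J_t+J_{t+1}).\tag{7}$$

**Step 4: clipping.** Let $\bar U_t$ be $U_t$ clipped to $[-\tau,\tau]$. Suppose that $t$ is regular and $U_t\ge-\tau$. Then $\bar U_t\le U_t\le J_t\le\sigma^2$. The map $y\mapsto y-Ay_+^2$ increases on $(-\infty,\sigma^2]$, and $A(\bar U_t)_+^2\le A\tau J_t=\delta J_t$. So (7) implies
$$U_{t+1}\ge\bar U_t+\tfrac\kappa8a_t^2-2\delta(J_t+J_{t+1}).\tag{8}$$
If also $U_{t+1}\le\tau$, then (8) holds with $\bar U_{t+1}$ on the left. If instead $U_t<-\tau$ or $U_{t+1}>\tau$, then $\bar U_{t+1}\ge\bar U_t$.

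Call $t$ *quiet* if it is contracting and $D_t\le\tau$. A quiet $t$ is regular and has $U_t\ge-\tau$ and $U_{t+1}\le\tau$. The increment $\bar U_{t+1}-\bar U_t$ is therefore at least:

- $\frac\kappa8a_t^2-2\delta(J_t+J_{t+1})$ if $t$ is quiet;
- $-2\delta(J_t+J_{t+1})$ if $t$ is regular;
- $-2\tau$ otherwise, which by (2) happens at most $X+4\eta\Delta/\sigma^2$ times.

Summing and using (2),
$$\frac\kappa8\sum_{t\text{ quiet}}a_t^2\le2\tau\Big(1+X+\frac{4\eta\Delta}{\sigma^2}\Big)+4\delta\eta\Delta\le2\tau(X+1)+\frac{28\delta\eta\Delta}\kappa.$$
At most $X+4\eta\Delta/\tau$ iterations are not quiet. Hence
$$\#\{t:\|g_t\|\ge\epsilon\}\le X+\frac{4\eta\Delta}\tau+\frac{16\tau(X+1)}{\kappa\alpha\eta\epsilon^2}+\frac{224\,\delta\Delta}{\kappa^2\alpha\epsilon^2}.$$
Substituting $\delta$ and $\tau=\kappa\alpha\eta\sqrt{\epsilon_0}\,\epsilon^{3/2}/8748$ proves the theorem. ∎

### A.4 Proof of Lemma 4.3

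Let $f=F(\cdot,p_{t-1})$, $\theta=\theta_{t-1}$ and $g=g_{t-1}$.

(a) The map $y\mapsto y-\alpha\nabla f(y)$ is $(1-\alpha\lambda)$-Lipschitz. Apply this to $\theta$ and $\theta-\alpha g$.

(b) By (P), some minimizer $\theta^*$ is within $\|g\|/\lambda$ of $\theta$. Put $B=\nabla^2f(\theta^*)$. Expanding the Polyak–Łojasiewicz inequality at $\theta^*$ gives $B^2\succeq\lambda B$, so the nonzero eigenvalues of $B$ lie in $[\lambda,\beta]$.

Let $v=B(\theta-\theta^*)$. Up to errors of norm $CL_2\|g\|^2/\lambda^2$, Taylor's theorem gives $g=v$ and $\nabla f(\theta-\alpha g)=(I-\alpha B)v$. Since $v$ lies in the range of $B$,
$$\|\nabla f(\theta-\alpha g)\|\le(1-\alpha\lambda)\|g\|+CL_2\|g\|^2/\lambda^2.$$
Contraction can thus fail only if $L_2\|g\|>c\alpha\lambda^3$, and (1) counts these iterations. ∎

### A.5 Proof of Theorem 4.4

Let $W=\lfloor T^{1/3}\rfloor$, $\delta=1/W$ and $n=W^2$. On $\mathbb R^{n+1}$, with standard basis $e_0,\dots,e_n$, take
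$$\ell_j(\theta)=\tfrac12\|\theta-e_j\|^2+j\delta^2\quad(0\le j\le n),\qquad\theta_0=0.$$

We may choose any positive initial distribution $p_0$. Indeed, a rational one is reproduced from uniform weights by duplicating examples, and the first $T$ iterates depend continuously on $p_0$. The iteration is
$$\theta_{t+1}=p_t,\qquad p_{t+1,j}\propto p_{t,j}e^{\eta(p_{t,j}-j\delta^2)},\qquad g_t=p_{t-1}-p_t\quad(t\ge1).$$
In particular $G\le2$ and $\Delta\le2$.

**Choice of $p_0$.** For $1\le j\le n$, define
$$S_{t,j}=\sum_{i<j}p_{t,i},\qquad r_{t,j}=p_{t,j}/S_{t,j},\qquad t_j=(n-j)W.$$
The coordinates $y_j=\ln r_{0,j}$ identify the open simplex with $\mathbb R^n$. Each step changes $\ln r_{t,j}$ by at most $2\eta$. So $y\mapsto(\ln r_{t_j,j})_j$ is the identity plus a bounded continuous map, and it is onto by Brouwer's theorem. Choose $p_0$ so that $r_{t_j,j}=\delta/16$ for every $j$.

**Decay after time $t_j$.** We show by induction on $t$ that
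$$r_{t,j}\le\tfrac\delta{16}e^{-\eta\delta(t-t_j)/16}\qquad\text{for all }j\text{ with }t_j\le t.\tag{9}$$
It holds by construction when $t=t_j$. Assume it at time $t$, and fix $j$ with $t_j\le t$. For $i\ge j$ we have $t-t_i\ge(i-j)W$ and $p_{t,i}\le r_{t,i}$. Hence
$$1-S_{t,j}\le\zeta:=\frac{\delta}{16(1-e^{-\eta/16})},$$
which is at most $1/2$ for large $T$.

Put $q_i=p_{t,i}/S_{t,j}$ for $i<j$. Jensen's inequality gives
$$\frac1\eta\ln\frac{r_{t+1,j}}{r_{t,j}}\le p_{t,j}-S_{t,j}\sum_{i<j}q_i^2-\delta^2\sum_{i<j}(j-i)q_i.$$
If at least half the mass of $q$ lies on indices $i\ge j-W$, then $S_{t,j}\sum q_i^2\ge\delta/8$ by Cauchy–Schwarz. Otherwise $\delta^2\sum(j-i)q_i\ge\delta/2$. As $p_{t,j}\le\delta/16$, the right side is at most $-\delta/16$ in both cases. This proves (9).

**Total motion.** For large $T$ and every $j$,
$$\sum_{t=t_j+1}^{t_j+W}\|g_t\|\ge p_{t_j,j}-p_{t_j+W,j}\ge\tfrac\delta{16}(1-\zeta-e^{-\eta/16})\ge c_\eta\delta.$$
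These $n$ windows partition $\{1,\dots,W^3\}$. So $\sum_{t\le T}\|g_t\|\ge c_\eta W$, which is the claim after adjusting $c_\eta$. ∎

### A.6 Proof of Lemma 4.5

Here constants depend only on $d$ and $k$. Let $r=\min\{1,(\delta/M)^{1/k}\}$, with $r=1$ if $M=0$. Divide $Q$ into $\lceil2R/r\rceil^d$ cubes of side at most $r$. On a cube with center $\theta^c$, the Taylor polynomial $T_i$ of $\ell_i$ of degree $k-1$ satisfies
$$|\ell_i-T_i|+r\|\nabla\ell_i-\nabla T_i\|\le CMr^k\le C\delta.\tag{10}$$

**Reduction to $d+1$ free weights.** Take $(\theta,q)$ as in the definition of $Z_\delta$, with $\theta$ in this cube. Let $S=\{i:q_i=u\}$ and $m=1-u|S|$. Then $m>0$, so $|S|<N/\mu$. Also
$$F(\theta,q)=u\sum_{i\in S}\ell_i(\theta)+m\bar\ell.$$

Minimize $\sum_{i\notin S}b_i(\ell_i(\theta)-\bar\ell)^2$ over $b\ge0$, subject to
$$\sum_{i\notin S}b_i=m,\qquad\sum_{i\notin S}b_i\nabla\ell_i(\theta)=\sum_{i\notin S}q_i\nabla\ell_i(\theta).$$
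This linear program has a compact feasible set containing $(q_i)_{i\notin S}$, so its value is at most $\delta^2$. It has $d+1$ equality constraints, so an optimal vertex has at most $d+1$ nonzero entries. List them as $a_0^2,\dots,a_d^2$ at indices $j_0,\dots,j_d$, padding with zeros if needed.

**A polynomial with nearly the same value.** Let $\Lambda=1+\max_i\max_Q|\ell_i|$, and define
$$P(x,a,y)=u\sum_{i\in S}T_i(\theta^c+rx)+\sum_{h=0}^da_h^2\big(T_{j_h}(\theta^c+rx)-\Lambda y\big)+m\Lambda y.$$
It has $2d+2$ variables and degree at most $k+1$. The cube, the set $S$ and the indices determine it, so there are at most $K$ such polynomials per cube.

Evaluate $P$ at $x=(\theta-\theta^c)/r$, at the vector $a$ above, and at $y=\bar\ell/\Lambda$. This point has norm at most $\sqrt{d+2}$. By (10) and the constraints,
$$\partial_yP=\Lambda(m-\|a\|^2)=0,\qquad\|\nabla_xP\|\le r\delta+C\delta,$$
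$$\|\nabla_aP\|=2\Big(\sum_ha_h^2(T_{j_h}(\theta)-\bar\ell)^2\Big)^{1/2}\le C\delta.$$
The last bound, (10) and Cauchy–Schwarz also give $|P-F(\theta,q)|\le C\delta$.

By (Y), all values $F(\theta,q)$ assigned to one polynomial are covered by $C$ intervals of length $\delta$. Summing over polynomials and cubes proves the lemma. ∎

### A.7 Proof of Theorem 4.6

By Lemma 4.1, the intervals $\mathcal I_t=[F_{t+1}^+,F_t^+]$ have disjoint interiors and lengths at least $c_0\rho_t^2$.

Fix $\xi>0$, put $\delta=2(1+\eta G)\xi$, and consider $t$ with $\theta_t\in Q$ and $\xi\le\rho_t<2\xi$. The vector $q$ of Lemma 4.1 satisfies $V(\theta_t,q)\le\delta^2$ and
$$\|\nabla_\theta F(\theta_t,q)\|\le\|g_t\|+G\sqrt{\eta E_t}\le\delta.$$
Hence $\mathcal I_t$ meets $Z_\delta$.

An interval of length $\delta$ meets at most $2+\delta/(c_0\xi^2)$ of these $\mathcal I_t$. No such $t$ exists unless $\xi\le\sqrt{\Delta/c_0}$. So their number is at most
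$$n(\delta)\Big(2+\frac{\delta}{c_0\xi^2}\Big)\le\frac{2n(\epsilon)}{\xi}\Big(\sqrt{\frac\Delta{c_0}}+\frac{1+\eta G}{c_0}\Big)\qquad(\xi\ge\epsilon).$$
Sum over $\xi=2^j\epsilon$, $j\ge0$. ∎

### A.8 Proof of Theorem 4.7

We first construct a long arc whose distant parts stay apart.

**Lemma A.1.** Let $d\le k$ and $k\ge2$. For large $m$ there is a smooth unit-speed arc $\Gamma:[-2,L+2]\to[-\Lambda,\Lambda]^d$ with $L\asymp2^{md}$, where $\Lambda\asymp2^m$ if $d<k$ and $\Lambda\asymp m2^m$ if $d=k$. With constants depending only on $d$ and $k$:

(i) $|s-s'|\le C(1+\|\Gamma(s)-\Gamma(s')\|^k)$ for all $s,s'$.

(ii) Within distance $c$ of $\Gamma([0,L])$, the parameter $\pi(y)\in[-1,L+1]$ of the nearest point of the arc is a smooth function of $y$. The derivatives of $\pi$ and $\Gamma$ of orders $1,\dots,k+1$ are bounded by $C$.

*Proof.* Take the path in (H). Stretch each axis so that the spacing between grid values $b-1$ and $b$ is $2^{vd/k}$, where $2^v$ is the largest power of two dividing $b$. The side length becomes $\sum_{v<m}2^{m-v-1}2^{vd/k}$, which has the order claimed for $\Lambda$.

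An edge of level $v$ joins two different dyadic cubes of side $2^v$. A dyadic cube of side $2^j$ thus contains at most $2^{(j-v)d}$ path edges of level $v$. The path inside it has length at most
$$\sum_{v<j}2^{(j-v)d}2^{vd/k}\le C2^{jd}.\tag{11}$$
All edges have length at least one, so the total length is $\asymp2^{md}$.

Take points $y,y'$ of this polygon at distance $\varrho$. If $\varrho^k\ge2^{md}$, then (i) follows from (11). Otherwise let $j\ge0$ be least with $2^{jd/k}>\varrho$, so that $2^{jd}\le C(1+\varrho^k)$. On each axis, the stretched dyadic intervals of $2^j$ grid values form closed blocks, separated by open gaps longer than $\varrho$. There are two cases.

- Some coordinates $y_i,y_i'$ lie in the same gap. Their edges then join the same two dyadic cubes. Only one path edge does so, and the distance along the path is $\varrho$.
- Each segment $[y_i,y_i']$ meets a block. That block is unique, and the product of these blocks is a dyadic cube. Each of $y,y'$ either lies on the path inside this cube or reaches it by moving at most $\varrho$ along its edge. By (11), the distance along the path is at most $2\varrho+C2^{jd}$.

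So the polygon satisfies (i).

Round each right angle, within distance $1/10$ of its vertex, using a copy of one fixed smooth planar curve. This moves points by at most $1/5$ and distorts lengths by a bounded factor, so (i) persists. Grid edges without a common vertex are at least one apart. Near each point, the arc is therefore congruent to part of a single smooth model, and the tubular neighborhood theorem gives (ii) uniformly. ∎

We now prove the theorem. If $k<d$, work in the first $k$ coordinates, so we may assume $d\le k$. Constants may depend on $d,k,N,\mu,\alpha,\eta$. Put $r=1/\Lambda$. Let $h\in(0,1]$ be a parameter to be chosen below.

**The target trajectory.** Let $\zeta=\frac15\ln\mu$, and define
$$z_j(s)=\zeta\big(\sin(s+2\pi j/N)-\sin(2\pi j/N)\big),\qquad P_j(s)=\frac{e^{z_j(s)}}{\sum_ie^{z_i(s)}}.$$
Then $P(0)$ is uniform and $P_j\le e^{4\zeta}/N<u$. We will arrange that $\theta_t=r\Gamma(th)$ and $p_t=P(th)$. On $[-1,L+1]$ set
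$$b_j(s)=\frac{z_j(s-h)-z_j(s)}h,\qquad\chi(s)=\frac{\Gamma(s+h)-\Gamma(s)}h,$$
$$v_j=\Big(b_j'-\sum_iP_ib_i'\Big)\Gamma'-\frac{\eta r^2}\alpha\chi,\qquad a_j(s)=b_j(0)+\int_0^s\langle v_j,\Gamma'\rangle.$$
Then $a_j-b_j$ does not depend on $j$, and $\sum_jP_jv_j=-\eta r^2\chi/\alpha$. The functions $v_j$ and their first $k$ derivatives are bounded uniformly in $h$ and $m$.

**The losses.** In the neighborhood given by (ii), define
$$f_j(y)=a_j(\pi(y))+\big\langle v_j(\pi(y)),\,y-\Gamma(\pi(y))\big\rangle.$$
Since $a_j'=\langle v_j,\Gamma'\rangle$, on the arc we have $f_j=a_j$ and $\nabla f_j=v_j$. The derivatives of $f_j$ of orders $1,\dots,k$ are bounded by $C$.

The Taylor polynomials of $f_j$ on $\Gamma([0,L])$ satisfy the second condition of (W). For $\|y-y'\|<c$ this is Taylor's theorem. For $\|y-y'\|\ge c$ it follows because all nonconstant coefficients are bounded, while (i) gives $|f_j(y)-f_j(y')|\le C\|y-y'\|^k$.

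Passing to $r^kf_j(\theta/r)$ preserves this condition. It also gives the first condition of (W), because $r^kL\le C$. Extend by (W), multiply by a small constant $c_1$ independent of $h$ and $m$, and add $1/2$. The resulting losses lie in the required class. With $\omega=c_1r^k$, they satisfy
$$\ell_j(r\Gamma(s))=\tfrac12+\omega a_j(s),\qquad\nabla\ell_j(r\Gamma(s))=\frac\omega r\,v_j(s)\qquad(0\le s\le L).$$

**The dynamics.** Choose $h=\eta\omega$, which is at most one for large $m$, and start at $\theta_0=r\Gamma(0)$. Suppose that $\theta_t=r\Gamma(th)$, that $w_t\propto p_t=P(th)$, and that $(t+1)h\le L$. Then $\alpha g_t=-rh\chi(th)$, so $\theta_{t+1}=r\Gamma((t+1)h)$. Up to a term independent of $j$,
$$-\eta\ell_j(\theta_{t+1})=-h\,b_j((t+1)h)=z_j((t+1)h)-z_j(th).$$
Hence $w_{t+1}\propto P((t+1)h)$. This vector lies in $\mathcal P$, so it equals $p_{t+1}$. The trajectory is as prescribed.

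For $N\ge3$ the numbers $z_j'(s)$ are never all equal. By periodicity, $\|P'\|_1$ is bounded away from zero and $P''$ is bounded. For large $m$, Lemma 4.1 therefore gives
$$\rho_t\ge\|p_t-p_{t-1}\|_1/\eta\ge c\,\omega\qquad(1\le t\le L/h).$$

Take the largest $m$ with $c\omega\ge\epsilon$. Then $h\asymp r^k\asymp\epsilon$. If $d<k$, then $L\asymp\epsilon^{-d/k}$. If $d=k$, then $L\asymp\epsilon^{-1}/\ln^k(1/\epsilon)$. In both cases $L/h$ has the stated order. ∎
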